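# The Approximability of Revenue Shortfall Risk in Stochastic Traffic Engineering with Arbitrary Independent Demands

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study bandwidth provisioning that must reach a required mean revenue while keeping small the probability that revenue falls below a target. The network is arbitrary, the demands are independent with arbitrary finitely supported distributions, and the target is never relaxed. Suppose that some plan has shortfall probability at most a fixed number $\eta$. We show that the probability achievable in polynomial time is governed by two quantile conditions. If each random demand must be provisioned at least up to a fixed low quantile, then $\eta(\ln(1/\eta)+14)$ is achievable, and it is NP-hard to improve on $\eta(\ln(1/\eta)+1)$. If provisioning is also capped at a fixed high quantile, then anything above $2\eta$ is achievable, and for $\eta\le 1/4$ anything below $2\eta$ is NP-hard. Without the lower limit, every bound below one is NP-hard. The algorithms are randomized, and the degree of their running time depends on $\eta$, the quantile level and the accuracy. The logarithmic bound comes from a comparison between quantiles and Tail Value at Risk for compound Poisson variables with positive jumps.**

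*Keywords*—**Traffic Engineering, Demand Uncertainty, Risk, Chance Constraints, Approximation Algorithms**

## I. Introduction

Off-line traffic engineering commits bandwidth before demand is known, so the revenue of a plan is random. Mitra and Wang [1] modeled this situation for a provider that wants a high mean revenue and a low risk of ending below an acceptable level. To obtain a workable program they represented risk by an index. They considered variance and Tail Value at Risk (TVaR), and chose the standard deviation on the strength of a normal approximation.

This paper treats the shortfall probability itself, which is Roy's safety-first criterion [2]. For general demand distributions it is neither convex nor continuous in the plan. We ask how much of the attainable safety can be recovered in polynomial time. Precisely, we fix $\eta$, assume that some plan meets the mean requirement with shortfall probability at most $\eta$, and seek a plan that meets the same requirement with a shortfall probability as small as possible.

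For independent demands, the answer depends on two features of the model in [1]. One is the grade-of-service *floor*, the minimum bandwidth owed to each demand. We ask that it be at least a fixed low quantile of every random demand. The other is a *ceiling* at a fixed high quantile, such as the 95th percentile discussed in [1]. No assumption is made on the shape, moments or tails of the distributions, which are given as finite tables. For every fixed $\varepsilon>0$ we prove the following.

| Condition | Achieved in randomized polynomial time | NP-hard to achieve |
|---|---|---|
| Floor and ceiling | $2\eta+\varepsilon$ | $2\eta-\varepsilon$, for $\eta\le1/4$ |
| Floor only | $\eta(\ln(1/\eta)+14)$ | $\eta(\ln(1/\eta)+1)-\varepsilon$ |
| No floor | $1$ (trivially) | $1-\varepsilon$ |

The three cases have a common explanation. Apart from boundedly many large demands, revenue behaves like a Gaussian variable plus rare jumps. A floor makes the sizes of the downward jumps independent of the plan, and a ceiling removes the upward jumps. When only the Gaussian part depends on the plan, minimizing variance loses a factor of two. When upward jumps also depend on it, TVaR constraints lose a logarithmic factor. Thus variance and TVaR, applied after the large demands and downward jumps have been separated out, are each essentially optimal in one regime.

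Earlier work gives guarantees of other kinds. For demands with a log-concave density, Prékopa's theorem [3] makes the problem convex. For general distributions, the TVaR and Bernstein approximations [4], [5] are safe, and the former is used in traffic engineering [6], but they can reject every plan even when a very small risk is attainable. Chen and Jiang [7] tighten the TVaR approximation by scaling scenarios individually. Our logarithmic algorithm can be viewed as finding a provably good scaling. Xie and Ahmed [8] give bicriteria guarantees for covering problems. Li and Yuan [9] use Poisson approximation to maximize threshold probabilities in combinatorial problems, with a relaxed threshold.

The closest work is that of Daskalakis, De, Diakonikolas, Moitra and Servedio [10]. They keep the threshold exact and obtain an additive approximation scheme for what is, in our terms, one link with on–off demands whose probabilities are bounded away from zero. De [11] obtains related schemes for stochastic knapsack under distributional assumptions. Our separation of large and small demands follows these papers and the critical index of Servedio [12]. We allow all networks and all distributions, and our lower bounds show that a scheme like that of [10] cannot exist for general networks unless NP $\subseteq$ BPP.

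The results classify the problem and are not practical procedures. The exponents of the running times are very large, and the logarithmic bound is informative only for $\eta$ below about 6%.

Section II states the model. Section III proves the inequality for TVaR, and Section IV decomposes the revenue of a good plan. The algorithms are in Section V, the lower bounds in Section VI, and open questions in Section VII.

## II. Model

### A. Model Formulation

Link $l$ has capacity $C_l$. Demand $v\in\mathcal V$ has a listed set $\mathcal R(v)$ of admissible routes, a price $\pi_v>0$, a floor $\underline d_v\ge0$ and a volume $T_v\ge0$. A plan $d$ is *feasible* if there are route bandwidths $\xi_r\ge0$ with

$$d_v=\sum_{r\in\mathcal R(v)}\xi_r\ \ge\ \underline d_v\quad(v\in\mathcal V),\qquad \sum_{r\ni l}\xi_r\le C_l\quad\text{for every link } l. \tag{1}$$

Given a target $w$, the revenue and risk of a plan are

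$$W(d)=\sum_{v}\pi_v\min(T_v,d_v),\qquad \operatorname{risk}(d)=P(W(d)<w). \tag{2}$$

A feasible plan is *acceptable* if $EW(d)\ge\mu_0$, where $\mu_0$ is part of the input. An instance is *$\eta$-attainable* if some acceptable plan has risk at most $\eta$.

The volumes are independent. Each is given by a finite table of values and probabilities, and all data are rational. Other distributions can be replaced by tables within Kolmogorov distance $\varepsilon/|\mathcal V|$. Since revenue is monotone in each volume, this changes the risk of every plan by at most $\varepsilon$.

### B. Floors and Ceilings

A demand is *guaranteed* if its volume is constant, and *random* otherwise. Fix $\gamma\in(0,1/2]$. The *floor condition* is

$$P(T_v\le\underline d_v)\ge\gamma\quad\text{for every random demand } v. \tag{3}$$

The *ceiling condition* is

$$P(T_v\ge d_v)\ge\gamma\quad\text{for every random demand } v \text{ and every feasible } d. \tag{4}$$

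A ceiling can be imposed by giving each demand a private access link. Guaranteed demands are not restricted by either condition. The numerical study in [1] puts each floor at the mean of a nearly symmetric distribution, so that (3) holds there with $\gamma$ close to $1/2$.

## III. Modeling Risk

### A. Tail Value at Risk as a Certificate

Suppose that a random variable $S$ satisfies

$$E(x+t-S)_+\le \alpha t\quad\text{for some } t\ge0. \tag{5}$$

Then $P(S<x)\le\alpha$. Condition (5) is the usual convex form of a TVaR constraint [4]. In general it can be arbitrarily conservative. If $S=x$ with probability $1-\eta$ and $S=x-1$ otherwise, then (5) fails for every $\alpha<1$.

### B. Sums of Upward Jumps

The next lemma shows that the loss is only logarithmic when all jumps point upward. Put

$$\varphi(\eta)=\eta\,(\ln(1/\eta)+13.7).$$

This function is increasing and concave on $(0,2]$, and it is less than 14 on $(0,1]$.

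**Lemma 1** Let $S$ be a constant plus a compound Poisson variable whose jump measure $\nu$ is finite and carried by a bounded subset of $(0,\infty)$. If $P(S<x)\le\eta$ with $0<\eta\le1$, then (5) holds with $\alpha=\varphi(\eta)$.

The term $\ln(1/\eta)$ is best possible. If $S$ is Poisson with mean $\ln(1/\eta)$ and $x=1$, then (5) requires $\alpha\ge P(S\le1)=\eta(\ln(1/\eta)+1)$.

We use Wu's inequality [13]. Let $G$ be a bounded positive functional of a Poisson process with intensity $\nu$, and let $G_y$ be its value after a point is added at $y$. Then

$$E[G\ln G]-EG\ln EG\le E\int\Psi(G,G_y)\,\nu(dy),\qquad \Psi(a,b)=b\ln(b/a)-b+a. \tag{6}$$

When $G_y\le G$, the inequality extends to $G\ge0$ by adding a constant that tends to zero, with $\Psi(0,0)=0$. Applying such an inequality to a truncated sum is an idea from the local tail bounds of [14], [15].

*Proof:* Take the constant to be zero and put $L=\ln(1/\eta)$. If $L\le1$, then $\varphi(\eta)>1$ and any large $t$ works. If $\nu$ has total mass less than $L$, then $P(S=0)>\eta$, so $x\le0$ and $t=0$ works. Assume that neither case occurs.

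*Choice of $t$.* For $t>0$ and $m\in[\nu(t,\infty),\nu[t,\infty)]$, write $\nu=\nu_0+\nu_1$, where $\nu_0$ is carried by $(0,t]$ and $\nu_1$ is carried by $[t,\infty)$ and has mass $m$. Let $V=\int y^2\,d\nu_0$. The pairs $(t,m)$ form a continuous curve along which $V$ varies continuously. The quantity

$$L-m-\max\{1,\;V/(25t^2)\}$$

is positive for large $t$ and negative for small $t$. Choose a point where it vanishes, and rescale so that $t=1$. With $\lambda=L-m$ we have $\lambda\ge1$ and $V\le25\lambda$, with $V=25\lambda$ if $\lambda>1$. Write $S=S_0+S_1$ according to the splitting of $\nu$.

*The probability just above $x$.* Every jump of $S_1$ is at least one. The expected number of such jumps on the event $\{S<x+1\}$ is given by Mecke's formula, so

$$P(S<x+1,\ S_1>0)\le\int P(S+y<x+1)\,\nu_1(dy)\le m\eta. \tag{7}$$

Since $P(S_1=0)=e^{-m}$, we also have $P(S_0<x)\le e^{-\lambda}$. We claim that

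$$F:=P(S_0<x+1)\le7.61\,e^{-\lambda}. \tag{8}$$

This is clear if $\lambda=1$ or $F\le e^{-\lambda}$, so assume otherwise. Remove each jump $y$ of $S_0$ independently with probability $y/(5\lambda)$. This gives $S_0=S^-+R$, where the retained part $S^-$ and the removed part $R$ are independent. Because $1-5^{-y}\ge4y/5$ on $[0,1]$ and $V/(5\lambda)=5$,

$$P(R<1)\le5\,E\,5^{-R}\le5e^{-4}.$$

Let $Q$ be the likelihood ratio of the thinned process with respect to the original one. Using $(1-u)^\lambda\le1-\lambda u+\lambda^2u^2/2$ for $0\le u\le1$,

$$EQ^\lambda=\exp\int\Big[\Big(1-\frac y{5\lambda}\Big)^\lambda-1+\frac y5\Big]\,d\nu_0\le e^{V/50}=e^{\lambda/2}.$$

Hölder's inequality now gives, for every $z$,

$$P(S^-<z)\le e^{1/2}P(S_0<z)^{1-1/\lambda}\le e^{3/2}\max\{P(S_0<z),\,e^{-\lambda}\}.$$

Consequently

$$F\le P(S^-<x)+P(R<1)\,P(S^-<x+1)\le e^{3/2}e^{-\lambda}+5e^{-5/2}F,$$

which implies (8). Together, (7) and (8) give

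$$P(S<x+1)\le(m+7.61)\,\eta. \tag{9}$$

*The expected depth below $x$.* Let $g=(x-S)_+$ and $g_y=(x-S-y)_+$, and apply (6) to $G=g^2$. Since $P(g>0)\le\eta$, Jensen's inequality shows that the left side is at least $L\,Eg^2$. For $0\le r\le1$,

$$\Psi(1,r^2)=2r^2\ln r+1-r^2\le\min\{1,\,2(1-r)^2\},$$

where the second bound follows from $\ln r\le-(1-r)-(1-r)^2/2$. By homogeneity, $\Psi(g^2,g_y^2)$ is at most $g^2$, and it is also at most $2y^2\mathbf 1\{g>0\}$. Use the first bound on $\nu_1$ and the second on $\nu_0$. The result is

$$L\,Eg^2\le m\,Eg^2+2V\eta.$$

Thus $Eg^2\le2V\eta/\lambda\le50\eta$, and $Eg\le(\eta\,Eg^2)^{1/2}\le7.08\,\eta$.

Finally, by (9) and $m\le L-1$,

$$E(x+1-S)_+\le Eg+P(S<x+1)\le(L+13.7)\,\eta.\qquad\square$$

## IV. Model Analysis and Properties

In this section and the next, the instance is $\eta$-attainable and satisfies (3). We measure $T_v$, $d_v$ and $\underline d_v$ in revenue units, so that prices disappear from (2). The acceptable plans still form the projection of a rational polytope of polynomial description.

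Fix an acceptable plan $d^*$ with risk at most $\eta$, and write $W^*=W(d^*)$. We may assume that $d^*$ has polynomial encoding length. To see this, confine each $d_v$ to an interval containing $d_v^*$ on which $\min(T_v,d_v)$ is affine in every outcome. Require acceptability, and require $W(d)\ge w$ in every outcome in which $W^*\ge w$. These conditions define a nonempty polytope in $(d,\xi)$ by inequalities of polynomial length. Its vertices have polynomial length, and any of them can replace $d^*$.

### A. Large Demands, Small Demands and Jumps

For a random demand $v$, let $c_v$ be the least support point with $P(T_v\le c_v)\ge\gamma$. Condition (3) gives $c_v\le\underline d_v$. Put

$$X_v=\min(T_v,d_v^*)-c_v.$$

Both $P(X_v\le0)$ and $P(X_v\ge0)$ are at least $\gamma$. Moreover, when $T_v<c_v$, the demand earns $T_v$ under every feasible plan. This last fact is the main use of the floor.

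Define $D_v(s)=E\min(1,X_v^2/s^2)$ for $s>0$, and $D_v(0)=P(X_v\ne0)$. Esseen's inequality [16] states that every interval of length $s$ contains $\sum_vX_v$ with probability at most an absolute constant times

$$\Big(\sum_vE\min\{1,(X_v-X_v')^2/s^2\}\Big)^{-1/2},$$

where $X'_v$ is an independent copy of $X_v$. With probability at least $\gamma$ the copy lies on the opposite side of zero, so each term in the sum is at least $\gamma D_v(s)$. Hence, for an absolute constant $C_0$,

$$P(w\le W^*<w+3s)\le C_0\Big(\gamma\sum_vD_v(s)\Big)^{-1/2}. \tag{10}$$

Fix a rational $\epsilon\in(0,1/10)$. Choose integers $K\ge C_0^2/(\gamma\epsilon^2)$ and $M\ge1/\epsilon$ with $(M-1)^2\ge4K/\epsilon$. Set

$$\tau=\frac{\epsilon}{10M},\qquad \Lambda=\frac{4K}{\tau^2},\qquad A=14e^{\Lambda}+2\sqrt K.$$

Finally choose $\rho>0$, the square of a rational number, so small that

$$\rho<\gamma\tau^2,\qquad \Lambda\sqrt\rho\le\tau,\qquad A\sqrt{\Lambda\rho}\le5\tau^2. \tag{11}$$

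These constants depend only on $\gamma$ and $\epsilon$.

We now choose a scale $s$. If $\sum_vD_v(0)\le K$, let $s=0$. Otherwise let $s$ be the largest integer power of two with $\sum_vD_v(s)\ge K$. Its exponent is polynomially bounded in absolute value, so there are polynomially many candidates for $s$. Since $D_v(s)\le4D_v(2s)$, in both cases we have

$$\sum_vD_v(s)\le4K,\qquad P(W^*<w+3s)\le\eta+\epsilon. \tag{12}$$

Call a random demand *large* if $D_v(s)>\rho$, and *small* otherwise. The set $H$ of large demands has at most $4K/\rho$ members. Put $b=\tau s$. A small demand *jumps* if $|X_v|>b$. The probability $p_v$ of this event is at most $D_v(s)/\tau^2$, so

$$\sum_{v\text{ small}} p_v\le\Lambda,\qquad \beta:=\sum_{v\text{ small}} p_v^2\le\Lambda\rho/\tau^2. \tag{13}$$

Summing over small demands, define

$$Z=\sum_v(c_v-T_v)\mathbf 1\{T_v<c_v-b\},\qquad J=\sum_vX_v\mathbf 1\{X_v>b\},\qquad U^*=\sum_vU_v^*,$$

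where $U^*_v=X_v\mathbf 1\{|X_v|\le b\}$. Thus $Z$ collects the downward jumps, $J$ the upward jumps, and $U^*$ the remainder. Since $E(U_v^*)^2\le s^2D_v(s)$,

$$E|U_v^*|\le\sqrt\rho\,s,\qquad \operatorname{Var}U^*\le4Ks^2. \tag{14}$$

The *deficit* of a plan $d$ is

$$\ell(d)=w+Z-\sum_{v\text{ small}}c_v-\sum_{v\text{ large or guaranteed}}\min(T_v,d_v). \tag{15}$$

In each outcome it is a convex, piecewise affine function of $d$. With $\ell^*=\ell(d^*)$ we have

$$W^*-w=U^*+J-\ell^*. \tag{16}$$

The next lemma separates the remainder from everything else.

**Lemma 2** For each small $v$, let $U_v$ be a function of $T_v$ that vanishes when $v$ jumps and satisfies $|U_v|\le b$ and $E|U_v|\le\sqrt\rho\,s$. Put $U=\sum_vU_v$. On an enlarged probability space there is a variable $\hat U$, with the same mean and variance as $U$, such that

$$E|U-\hat U|\le5\tau s$$

and $\hat U$ is independent of the large demands and the jump variables $X_v\mathbf 1\{|X_v|>b\}$, taken jointly. It can be chosen Gaussian, or chosen to be a constant plus $b$ times a Poisson variable.

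*Proof:* If $s=0$, then $U=0$ and there is nothing to prove. Otherwise let $U_v''$ equal $U_v$ when $v$ does not jump. When $v$ jumps, let it be a fresh sample from the law of $U_v$ given no jump. Then $U_v''$ is independent of the jump variable of $v$.

Obtain $U_v'$ by multiplying $U_v''$ by an independent Bernoulli variable with mean $1-p_v$. Then $U_v'$ has the law of $U_v$, and

$$E|U_v'-U_v|=2p_v(1-p_v)E|U_v''|=2p_vE|U_v|.$$

By (11) and (13), the sum $U'=\sum_vU'_v$ satisfies $E|U'-U|\le2\tau s$.

The mean central limit theorem [17] states that a sum of independent centered variables $Y_i$, of total variance $\sigma^2>0$, is within $L^1$ transport distance $\sigma^{-2}\sum_iE|Y_i|^3$ of the Gaussian law with that variance. For $U'$ this distance is at most $2b$. For $b$ times a Poisson variable it is at most $b$, by passing to the limit in binomial sums. Couple $\hat U$ to $U'$ accordingly, using fresh randomness. $\square$

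### B. Sampling and Stratification

Both algorithms draw $N$ independent scenarios of the demand vector. Every event of the form $\{\sum_vf_v(T_v)<z\}$ is a half-space in the indicators of the table entries, whose number is bounded by the input size. The Vapnik–Chervonenkis theorem [18] therefore gives the following for a suitable $N$ polynomial in the input size.

> **(S)** With probability at least $0.9$, every such event has a sample frequency within $\epsilon$ of its probability.

We also take $N\ge10M^3A^2/\epsilon^2$.

Given $H$ and $s$, a *stratification* records, for every sampled scenario, how $\ell(d)$ compares with each of at most $M+1$ real thresholds. There are polynomially many stratifications as $d$ and the thresholds vary, and they can be listed in polynomial time. Indeed, the guaranteed revenue can be absorbed into the thresholds. Once each $d_v$ with $v\in H$ is placed relative to the support points of $T_v$, the comparisons are signs of polynomially many affine functions of at most $|H|+M+1$ variables. These sign patterns are the faces of a hyperplane arrangement in bounded dimension [19].

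Each algorithm tries all sets $H$ of at most $4K/\rho$ random demands, all candidate scales $s$, and all stratifications. For each guess it solves convex programs whose solutions are acceptable plans. It returns the plan with the fewest shortfalls in the sample. It therefore suffices to analyze one suitable guess.

## V. Provisioning Algorithms

### A. Floor Only: Tail Value at Risk within Strata

**Theorem 1** Fix $\gamma\in(0,1/2]$ and $\eta\in(0,1)$. There is a randomized polynomial-time algorithm that, given an $\eta$-attainable instance satisfying (3), returns with probability at least $2/3$ an acceptable plan $d$ with

$$\operatorname{risk}(d)\le\eta\,(\ln(1/\eta)+14).$$

*Proof:* *The program.* A stratification by $M-1$ ordered thresholds divides the sample into groups $\Omega_1,\dots,\Omega_M$, in increasing order of the deficit. For every choice of integers $k_1,\dots,k_{M-1}$ in $[0,15N]$, search for an acceptable plan $d$ and numbers $t_j\ge0$ such that

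$$\sum_{\omega\in\Omega_j}\big(t_j+w-W(d,\omega)\big)_+\le k_jt_j\qquad(1\le j<M). \tag{17}$$

Since $W(d,\omega)$ is concave and piecewise affine in $d$, this is a linear program of polynomial size. Any solution has at most $k_j$ shortfalls in $\Omega_j$. Its total number of sample shortfalls is therefore at most $\sum_jk_j+|\Omega_M|$. We show that $d^*$ satisfies (17) for a guess that makes this number small.

*A Poisson model for $d^*$.* Apply Lemma 2 to $U^*$, taking $\hat U$ of Poisson form. By Le Cam's coupling [20], the point process of jump values agrees with a Poisson process of the same intensity outside an event $B$ of probability at most $\beta$. We construct this coupling from the jump variables and fresh randomness.

Let $\hat J$ be the sum of the positive Poisson points and $-\hat Z$ the sum of the negative ones. These two variables are independent. Let $\hat\ell$ be $\ell^*$ with $Z$ replaced by $\hat Z$, and put $\hat S=\hat U+\hat J$. Then $\hat S$ is independent of $\hat\ell$ and satisfies the hypothesis of Lemma 1.

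Define $F(x)=P(\hat S<x+s)$. By (12), (16) and Markov's inequality for $|U^*-\hat U|$,

$$EF(\hat\ell)\le P(W^*<w+2s)+\beta+5\tau\le\eta+3\epsilon. \tag{18}$$

*The strata.* The function $F$ is left-continuous. For $1\le j<M$, let $\theta_j$ be the largest $x$ with $F(x)\le j/M$. Put $\theta_0=-\infty$, $\theta_M=\infty$ and $I_j=(\theta_{j-1},\theta_j]$. The correct guess places a scenario in $\Omega_j$ when $\ell^*\in I_j$.

Let $q_j=P(\hat\ell\in I_j)$. On $I_j$ we have $j/M\le F+1/M$. Concavity of $\varphi$ and (18) give

$$\sum_{j=1}^Mq_j\,\varphi(j/M)\le\varphi(\eta+4\epsilon). \tag{19}$$

For $j<M$, apply Lemma 1 at $x=\theta_j+s$, and add $s$ to the resulting value of $t$. This yields $t_j\ge s$ with

$$E(t_j+\theta_j-\hat S)_+\le t_j\,\varphi(j/M). \tag{20}$$

*Return to the actual revenue.* Put

$$\Gamma_j=(t_j+w-W^*)_+\,\mathbf 1\{\ell^*\in I_j\}.$$

By (16) and $J\ge0$, we have $\Gamma_j\le(t_j+\theta_j-U^*)_+$. Since $P(\hat J=0)\ge e^{-\Lambda}$, Jensen's inequality and (20) imply

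$$(t_j+\theta_j-EU^*)_+\le14e^\Lambda t_j.$$

With (14), this gives $\|\Gamma_j\|_2\le At_j$. Outside $B$,

$$\Gamma_j\le(t_j+\theta_j-\hat S)_+\mathbf 1\{\hat\ell\in I_j\}+|U^*-\hat U|.$$

On $B$ we use the Cauchy–Schwarz inequality, noting that $A\sqrt\beta\le5\tau$ by (11) and (13). Altogether,

$$E\Gamma_j\le q_jt_j\varphi(j/M)+5\tau s+5\tau t_j\le t_j\big(q_j\varphi(j/M)+\epsilon/M\big). \tag{21}$$

By Chebyshev's inequality and the choice of $N$, with probability at least $0.9$ the sample mean of every $\Gamma_j$ is at most $E\Gamma_j+t_j\epsilon/M$. This includes the case $t_j=0$, in which $\Gamma_j=0$. Then $d^*$ satisfies (17) with

$$k_j=\big\lceil N\big(q_j\varphi(j/M)+2\epsilon/M\big)\big\rceil\le15N.$$

Under (S) we also have $|\Omega_M|/N\le q_M+\beta+\epsilon$. By (19) and $\varphi(1)\ge1$, the program for this guess produces a plan with sample shortfall frequency at most $\varphi(\eta+4\epsilon)+5\epsilon$.

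The returned plan does at least as well on the sample. By (S), its risk is at most $\varphi(\eta+4\epsilon)+6\epsilon$. This is below the stated bound when $\epsilon$ is small enough in terms of $\eta$. The two required events hold together with probability at least $0.8$. $\square$

### B. Floor and Ceiling: Variance

**Theorem 2** Fix $\gamma\in(0,1/2]$, $\eta\in(0,1)$ and $\varepsilon>0$. There is a randomized polynomial-time algorithm that, given an $\eta$-attainable instance satisfying (3) and (4), returns with probability at least $2/3$ an acceptable plan $d$ with

$$\operatorname{risk}(d)\le2\eta+\varepsilon.$$

*Proof:* By (4), $X_v=d_v^*-c_v$ with probability at least $\gamma$. If $v$ is small, then $D_v(s)\le\rho<\gamma\tau^2$, which forces $d_v^*-c_v\le b$. Hence $J=0$, and a small demand jumps exactly when $T_v<c_v-b$.

*The program.* Variance need not be convex in $d$. We therefore treat carried traffic as a separate decision, as in the transformation of Chen, Gao and Pang [21]. For each small $v$ and each support point $a$ of $T_v$, introduce a variable $u_{v,a}$. Put $U_v=u_{v,T_v}$ and $U=\sum_vU_v$. Require that $d$ be acceptable and that

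$$\begin{aligned}
&u_{v,a}=0\quad(a<c_v-b),\qquad u_{v,a}\le\min(a,d_v)-c_v\quad(a\ge c_v-b),\\
&|u_{v,a}|\le b,\qquad E|U_v|\le\sqrt\rho\,s.
\end{aligned} \tag{22}$$

These constraints imply that $W(d)-w\ge U-\ell(d)$ and that Lemma 2 applies to $U$.

Write $y=\ell(d)-EU$ and $y^*=\ell^*-EU^*$. The correct stratification uses the thresholds $EU^*-js$ for $0\le j\le M$. It tells us for which sampled scenarios $\omega$ and indices $j$ we have $y^*(\omega)\le-js$. For each such pair impose

$$y(\omega)\le-js. \tag{23}$$

Minimize $\operatorname{Var}U$ subject to these constraints. With auxiliary variables the constraints are linear, and the objective is a convex quadratic. The program can therefore be solved exactly in polynomial time [22].

*Comparison with $d^*$.* The pair $(d^*,U^*)$ is feasible. Let $(d,U)$ be the computed solution, and let $\sigma$ and $\sigma^*$ be the standard deviations of $U$ and $U^*$. Then $\sigma\le\sigma^*\le2\sqrt K\,s$. By (23) and (S),

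$$P(y>-js)\le P(y^*>-js)+2\epsilon\qquad(0\le j\le M). \tag{24}$$

Let $\zeta$ be an independent standard normal variable. Define the nondecreasing function

$$\psi(z)=\begin{cases}P(\sigma^*\zeta<z),&z\le0,\\ 1,&z>0.\end{cases}$$

For every $z$,

$$P(\sigma\zeta<z)\le\psi(z)\le2P(\sigma^*\zeta<z). \tag{25}$$

This is where the factor two enters. The Gaussian form of Lemma 2, Markov's inequality and (25) give

$$\operatorname{risk}(d)\le P(U<\ell(d))\le E\psi(y+s)+\epsilon.$$

Let $\bar y$ be $y$ rounded up to the set $\{-Ms,\dots,-s,0,\infty\}$, and define $\bar y^*$ in the same way. By (24),

$$E\psi(y+s)\le E\psi(\bar y+s)\le E\psi(\bar y^*+s)+2\epsilon.$$

In every outcome, $\psi(\bar y^*+s)\le\psi(y^*+2s)+\psi(-(M-1)s)$. The last term is zero if $s=0$. Otherwise it is at most $4K/(M-1)^2\le\epsilon$, by Chebyshev's inequality.

Finally, (25), Lemma 2 for $U^*$, and (12) give

$$E\psi(y^*+2s)\le2P(\sigma^*\zeta<y^*+2s)\le2\big(P(W^*<w+3s)+\epsilon\big)\le2\eta+4\epsilon.$$

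Thus $\operatorname{risk}(d)\le2\eta+8\epsilon$. Selecting among all candidates by sample frequency costs at most another $2\epsilon$. Take $\epsilon\le\varepsilon/10$. $\square$

## VI. Limits of Efficient Provisioning

We use two known hardness results. Each holds for every fixed $\alpha>0$.

**Independent sets.** Consider a hypergraph with rational vertex weights $a_v$ summing to one. A vertex set is independent if it contains no edge. It is NP-hard to distinguish hypergraphs with an independent set of weight at least $1-\alpha$ from those in which every independent set has weight at most $\alpha$. This is the completeness and soundness of the reduction of Dinur, Guruswami, Khot and Regev [23], with a large constant edge size. By taking disjoint copies we may make all weights smaller than any given constant.

**Label cover.** Consider a bipartite graph with sides $\mathcal A$ and $\mathcal B$, in which all vertices of $\mathcal A$ have the same degree. Labels come from alphabets of constant size. An edge $e=(u,v)$ carries a map $f_e$, and it is satisfied if $f_e$ sends the label of $u$ to the label of $v$. It is NP-hard to distinguish instances in which all edges can be satisfied from those in which at most a fraction $\alpha$ can be satisfied [24], [25].

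Any family of constraints $\sum_{v\in\mathcal S}d_v\le C_{\mathcal S}$ can be realized in the form (1). Create one link for each constraint. Give each demand a single admissible route, which visits its constraint links through private connecting links of ample capacity. We therefore describe only the constraints.

The reductions adapt the known difficulty of maximizing a quadratic over a polytope [26] and of minimizing the number of nonzero variables in a linear system [27].

**Theorem 3** Fix $\eta\in(0,1)$ and $\varepsilon>0$, and let $\gamma=1/2$ and $\mu_0=0$. In each case below, it is NP-hard to distinguish $\eta$-attainable instances from instances in which every feasible plan has risk at least $\eta'$.

a) The instances satisfy (3), and $\eta'=\eta(\ln(1/\eta)+1)-\varepsilon$.

b) The instances satisfy (3) and (4), $\eta\le1/4$, and $\eta'=2\eta-\varepsilon$.

c) The instances satisfy (4), and $\eta'=1-\varepsilon$.

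The conditions with $\gamma=1/2$ imply those with any smaller $\gamma$. Since the risk of a given plan can be estimated by sampling, no randomized polynomial-time algorithm can improve on these bounds unless NP $\subseteq$ BPP.

*Proof:* a) Put $L=\ln(1/\eta)$, and take a rational $\lambda$ between $L/(1-\alpha)$ and $L/(1-\alpha)+\alpha$. For each vertex $v$ of the hypergraph, create a demand of price one and floor one. Its volume is 2 with probability $\lambda a_v\le1/2$, and 0 otherwise. Condition (3) holds. For each edge $e$ impose

$$\sum_{v\in e}d_v\le2|e|-1,$$

and set $w=2$.

Suppose that $I$ is independent and has weight at least $1-\alpha$. Set $d_v=2$ on $I$ and $d_v=1$ elsewhere. This plan is feasible. A shortfall requires every demand in $I$ to have volume zero, so the risk is at most $e^{-\lambda(1-\alpha)}\le\eta$.

Now suppose that all independent sets have weight at most $\alpha$. For any feasible plan, the set $\{v:d_v\ge2\}$ is independent. A shortfall occurs if no demand is active, and also if the only active demand has $d_v<2$. Hence

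$$\operatorname{risk}(d)\ge\big(1+(1-\alpha)\lambda\big)\prod_v(1-\lambda a_v).$$

As $\alpha$ and the largest weight tend to zero, the right side tends to $\eta(1+L)$.

b) Fix a small rational $\delta>0$, put $\kappa=\delta^3$, and use label cover with $\alpha=\kappa^2/2$. By taking copies, assume that $n=|\mathcal A|$ is a large perfect square. Put $\Pi=2n/\kappa$. Create the following demands, all with floor zero, and name each by its provisioned bandwidth.

- For $u\in\mathcal A$ and each label $a$, the random demand $z_{u,a}$ has price 2 and volume 0 or 1 with equal probabilities.
- For $u\in\mathcal A$, the guaranteed demand $x_u$ has price 1 and volume 1.
- For $v\in\mathcal B$ and each label $c$, the guaranteed demand $y_{v,c}$ has price $\Pi$ and volume 1.

For all vertices $u\in\mathcal A$ and $v\in\mathcal B$, edges $e=(u,v)$ and labels $a$, impose

$$x_u+\sum_az_{u,a}\le1,\qquad \sum_cy_{v,c}\le1,\qquad z_{u,a}+\sum_{c\ne f_e(a)}y_{v,c}\le1. \tag{26}$$

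Set $w=\Pi|\mathcal B|+n+\delta\sqrt n$. The revenue $W_0$ from these demands satisfies

$$W_0\le\Pi\sum_{v,c}y_{v,c}+n+\sum_{u,a}z_{u,a}\chi_{u,a}, \tag{27}$$

where the $\chi_{u,a}$ are independent fair signs.

If a labeling satisfies all edges, let $y$ and $z$ be its indicators and let $x=0$. Then (26) holds, and $W_0$ equals $\Pi|\mathcal B|+n$ plus a sum of $n$ fair signs. For large $n$, the central limit theorem gives $P(W_0<w)\le1/2+\delta$.

Now suppose that no labeling satisfies more than a fraction $\alpha$ of the edges, and consider any feasible plan. If $\sum_cy_{v,c}<1-\kappa/2$ for some $v$, then (27) gives $W_0<w$ surely. Otherwise (26) implies

$$y_{v,f_e(a)}\ge z_{u,a}-\kappa/2\qquad\text{for every edge } e=(u,v)\text{ and label } a.$$

Let $\mathcal A'$ consist of the vertices $u$ that have a label $a$ with $z_{u,a}\ge\kappa$, and give each of them such a label. Label each $v\in\mathcal B$ at random, choosing $c$ with probability at least $y_{v,c}$. Every edge at $\mathcal A'$ is then satisfied with probability at least $\kappa/2$. It follows that $|\mathcal A'|\le2\alpha n/\kappa=\kappa n$. Therefore

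$$\sum_{u,a}z_{u,a}^2\le\sum_u\max_az_{u,a}\le2\kappa n.$$

By (27) and Chebyshev's inequality, $P(W_0\ge w)\le2\kappa/\delta^2=2\delta$.

Add one more demand, on its own link of capacity one, with floor one and price $w$. Its volume is 0 with probability $q=\eta/(1/2+\delta)\le1/2$, and 1 otherwise. Conditions (3) and (4) hold, and the risk of any plan is $q\,P(W_0<w)$. In the first case it can be made at most $\eta$. In the second it is always at least $q(1-2\delta)$, which tends to $2\eta$ as $\delta\to0$.

c) Choose an integer $\lambda$ with $e^{-\lambda/2}\le\varepsilon$, and then $\alpha\le\min\{1/2,\eta/\lambda\}$. For each vertex $v$ of the hypergraph, create two demands of price one and floor zero. The demand $x_v$ is guaranteed and has volume one. The demand $y_v$ has volume 0 with probability $\lambda a_v\le1/2$, and 1 otherwise. Impose

$$x_v+y_v\le1\quad\text{for every vertex } v,\qquad \sum_{v\in e}x_v\le|e|-1\quad\text{for every edge } e.$$

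Let $w$ be the number of vertices. Condition (4) holds.

If $I$ is independent and has weight at least $1-\alpha$, put $x_v=1$ on $I$ and $y_v=1$ elsewhere, with all other variables zero. The risk is at most $\alpha\lambda\le\eta$.

Suppose instead that all independent sets have weight at most $\alpha$. A plan of risk less than one must have $x_v+y_v=1$ for every $v$. The set $\{v:y_v=0\}$ is then independent. A shortfall occurs whenever a demand with $y_v>0$ has volume zero. The risk is therefore at least $1-e^{-\lambda(1-\alpha)}\ge1-\varepsilon$. $\square$

## VII. Conclusion

For independent demands with arbitrary finite distributions and a fixed risk level $\eta$, we have located the limit of efficient control of the shortfall probability. With quantile floors, the best possible loss factor is $\ln(1/\eta)$ up to an additive constant. With ceilings as well, it is exactly two for $\eta\le1/4$. Without floors, no useful guarantee is possible unless NP $\subseteq$ BPP. A grade-of-service floor, introduced to protect customers, is thus also what makes the provider's risk approximable in this model.

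We have not closed the gap between the additive constants 1 and 14. It is also open whether the same guarantees can be obtained with an exponent independent of $\eta$, and how much dependence among demands they can tolerate.
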